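# How Much of the Joint Spectral Radius Rate Does Q-Learning Attain?

Claude

*Autonomous unpublished manuscript*

## Abstract

The conditional-mean error of Q-learning follows a switching linear system (SLS) whose rate is a joint spectral radius (JSR) $\rho$. We ask how much of the gap $1-\rho$ the sampled algorithm attains under i.i.d. observations. We prove a finite-time bound whose rate has no dependence on the dimension beyond $\rho$, and we construct matching examples. Together they give the worst-case fraction with its exact asymptotic constant. For step-sizes $\alpha=(d_{\min}(1-\gamma))^\nu$ with $\nu\ge1$, this fraction tends to $\nu/(\nu+1)$ for large problems with long horizons. Thus no polynomial step-size attains the JSR gap uniformly. At any fixed step-size, the entire advantage of the JSR over the row-sum rate can be lost.

## 1 Introduction

Finite-time analyses of constant step-size Q-learning [3] usually bound the error by a geometric transient plus a noise floor. In contraction-based and comparison-system analyses [4, 5, 6], the transient decays on the scale of the row-sum rate $\rho_{\rm row}=1-\alpha d_{\min}(1-\gamma)$. Here $\alpha$ is the step-size, $\gamma$ is the discount factor, and $d_{\min}$ is the smallest sampling probability.

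Lee [1] represents the conditional-mean error as an SLS with one mode per policy and replaces $\rho_{\rm row}$ by the JSR $\rho$ of this family. A sequel [2] treats positive and negative errors separately. The improvement can be large, since $1-\rho$ may exceed $1-\rho_{\rm row}$ by a factor of $1/(1-\gamma)$.

However, the noise floors in [1] grow linearly with the initial table, so those bounds do not determine how fast the initial table is forgotten. Moreover, the JSR averages over samples before it maximizes over policies, whereas the algorithm maximizes after it has seen the samples. This raises the question studied here: *how much of the JSR gap survives when the two operations are taken in the algorithm's order?*

We show that the exchange defines a sampled JSR $\hat\rho\ge\rho$, which is the best transient rate compatible with a floor independent of the initialization (Theorem 1). We then determine the worst case of $(1-\rho)/(1-\hat\rho)$. For fixed $\gamma$, fixed $p>1$, and $d_{\min}\ge\alpha^{p-1}$, it converges as $\alpha\to0$ to

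$$
\Psi_\gamma(p):=\sup_{0<u<1}\frac{1-\gamma u^p}{1-\gamma u}.
$$

Theorem 2 gives the upper bound in finite time. Theorem 4 proves that it is sharp, also when $\gamma\to1$. Theorem 3 shows that at a fixed step-size $\hat\rho$ can be essentially as slow as $\rho_{\rm row}$.

The closest earlier results on forgetting use synchronous couplings. Zhang and Xie [7] prove Wasserstein-2 convergence under Markovian sampling with about one quarter of the row-sum gap. Their step-size is at most of order $(d_{\min}(1-\gamma))^2/\log(|\mathcal S||\mathcal A|)$. Zhang, Huo, Chen and Xie [8] allow a general contraction norm, for sufficiently small step-sizes. Peng [9] bounds the initialization error of zero-initialized Q-learning through a fixed optimal policy, on the row-sum time scale plus a hitting time. For i.i.d. sampling and Wasserstein-1 distance, we obtain one quarter of the *JSR* gap whenever $\alpha\le d_{\min}(1-\gamma)/64$. Maximization bias [10] is known to increase the statistical error of Q-learning [5]. We know of no earlier determination of its worst-case effect on the JSR rate.

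Our results concern i.i.d. observations and rates that hold uniformly over initializations. We do not treat Markovian observations or local rates near $Q^*$. The bounds of [1] remain valid as stated there.

## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the maximum norm and its induced matrix norm, $\mathbf 1$ for the all-ones vector, $e_x$ for a coordinate vector, and $t_+=\max\{t,0\}$. Vector inequalities and powers are componentwise. Throughout, $\delta:=1-\gamma$.

### 2.2 Q-learning setting

Consider a finite Markov decision process (MDP) with states $\mathcal S$, actions $\mathcal A$ with $|\mathcal A|\ge2$, kernel $P$, discount $\gamma\in(0,1)$, and rewards bounded in absolute value by $R_{\max}$. Put $\mathcal X=\mathcal S\times\mathcal A$ and $V_Q(s)=\max_aQ(s,a)$. Let $Q^*$ be the optimal Q-function.

The samples $(x_k,s_k')$ are i.i.d., with $x_k\sim d$ and $s'_k\sim P(\cdot\mid x_k)$. We assume $d_{\min}:=\min_xd(x)>0$ and $\alpha\in(0,1)$. Starting from a deterministic $Q_0$, step $k$ changes only coordinate $x_k$:

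$$
Q_{k+1}(x_k)=(1-\alpha)Q_k(x_k)+\alpha\big(r(x_k,s_k')+\gamma V_{Q_k}(s'_k)\big).
$$

### 2.3 Switching family and JSR

For a deterministic policy $\pi$, define the nonnegative matrices

$$
\hat M_{k,\pi}:=I-\alpha e_{x_k}\big(e_{x_k}-\gamma e_{(s'_k,\pi(s'_k))}\big)^\top,
\qquad M_\pi:=\mathbb E\hat M_{k,\pi}.
$$

The matrices $M_\pi$ form the switching family of [1]. Its JSR is

$$
\rho:=\lim_{k\to\infty}\max_{\pi_0,\dots,\pi_{k-1}}\|M_{\pi_{k-1}}\cdots M_{\pi_0}\|^{1/k}.
$$

With $D=\operatorname{diag}(d)$, put $Tz:=z-\alpha Dz+\alpha\gamma DPV_z$. The next lemma is a standard Collatz–Wielandt argument; compare [11].

**Lemma 1.** We have $\rho=\inf\{\beta:\ Tv\le\beta v\text{ for some }v\ge\mathbf 1\}$. Consequently,

$$
\alpha d_{\min}\delta\le1-\rho\le\alpha d_{\min}.\tag{1}
$$

*Proof.* We have $M_\pi z\le Tz$, with equality when $\pi$ is greedy for $z$. A nonnegative matrix $A$ satisfies $\|A\|=\|A\mathbf 1\|$, so the largest norm of a product of length $k$ is $\|T^k\mathbf 1\|$.

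The map $T$ is continuous, monotone and sublinear. If $v\ge\mathbf 1$ and $Tv\le\beta v$, then $T^k\mathbf 1\le\beta^kv$, so $\rho\le\beta$. Conversely, if $\beta>\rho$, then $v=\sum_{k\ge0}\beta^{-k}T^k\mathbf 1$ is finite and satisfies $Tv\le\beta v$. The bounds (1) follow from the choice $v=\mathbf 1$ and from $Tv\ge(I-\alpha D)v$. ∎

## 3 Sampled SLS representation of Q-learning

Let $Z_k$ be the Q-learning iterate with zero rewards and $Z_0=\mathbf 1$. Then $(1-\alpha)^k\mathbf 1\le Z_k\le\mathbf 1$. The greedy-policy argument of Lemma 1 applies on every sample path and gives

$$
\|Z_k\|=\max_{\pi_0,\dots,\pi_{k-1}}\|\hat M_{k-1,\pi_{k-1}}\cdots\hat M_{0,\pi_0}\|.
$$

**Definition 1.** The *sampled JSR* and its almost-sure version are

$$
\hat\rho:=\lim_{k\to\infty}(\mathbb E\|Z_k\|)^{1/k},\qquad
\hat\rho_{\rm as}:=\exp\Big(\lim_{k\to\infty}\tfrac1k\mathbb E\log\|Z_k\|\Big).
$$

Both limits exist by submultiplicativity and independence. Kingman's subadditive ergodic theorem [12] gives $\|Z_k\|^{1/k}\to\hat\rho_{\rm as}$ almost surely. Jensen's inequality gives $\rho\le\hat\rho$ and $\hat\rho_{\rm as}\le\hat\rho$.

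The next theorem shows that $\hat\rho$ is the transient rate for every reward function. Its coupling argument is of the kind used in [7].

**Theorem 1.** Fix any reward function.

(i) There is $B<\infty$, independent of $Q_0$ and $k$, such that
$$
\mathbb E\|Q_k-Q^*\|\le\mathbb E\|Z_k\|\,\|Q_0-Q^*\|+B.
$$

(ii) Conversely, suppose that constants $K,\beta,B'$ satisfy $\mathbb E\|Q_k-Q^*\|\le K\beta^k\|Q_0-Q^*\|+B'$ for all $Q_0$ and $k$. Then $\beta\ge\hat\rho$.

(iii) The chain $(Q_k)$ has a stationary law $\mu_\infty$, and
$$
W_1(\operatorname{Law}(Q_k),\mu_\infty)\le\mathbb E\|Z_k\|\,(\|Q_0\|+R_{\max}/\delta).
$$

Appendix A contains the proof. The floor $B$ is the largest expected error of the run started at $Q^*$. For a fixed MDP it is $O(\sqrt\alpha)$ by [1, Theorem 3].

The row-sum gap survives sampling almost intact as soon as $\alpha\log|\mathcal A|$ is small.

**Proposition 1.** For every $\alpha\in(0,1)$,

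$$
\hat\rho\le\exp\left(-\frac{1-\rho_{\rm row}}{\big(1+\sqrt{\alpha\log|\mathcal A|}\big)^2}\right)<1.
$$

See Appendix B. One might expect a similarly mild condition to preserve the JSR gap. The next two sections show that a much smaller step-size is needed.

## 4 Finite-time error bound under i.i.d. observation

We first record the properties of $\Psi_\gamma(p)$ for $\gamma\in(0,1]$ and $p\ge1$. It is nondecreasing in both arguments, and it equals one exactly when $p=1$. Direct calculation gives

$$
\Psi_1(p)=p,\qquad \Psi_\gamma(2)=\frac2{1+\sqrt{1-\gamma}},\qquad \lim_{p\to\infty}\Psi_\gamma(p)=\frac1{1-\gamma}.
$$

It is also jointly continuous. For $\gamma<1$ this follows from compactness of $[0,1]$. At $\gamma=1$ it follows from lower semicontinuity and $\Psi_\gamma(p)\le p$.

The sampled process is certified by the fractional power $v^{1/p}$ of a vector from Lemma 1. Taking this power costs a factor $\Psi_\gamma(p)$ in the drift. In exchange, it bounds the $p$th moment of the relative noise, however ill-conditioned $v$ is.

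**Theorem 2.** Let $p>1$ and $0<\varepsilon\le\min\{1/2,p-1\}$. There is a constant $C$, depending only on $p$ and $\varepsilon$, with the following property. For every MDP, $d$ and $\alpha$, if $v\ge\mathbf 1$ and $Tv\le\beta v$ with $\beta<1$, then

$$
\mathbb E\|Z_k\|\le2\|v\|^{1/p}\hat\beta^{\,k}\quad(k\ge0),
\qquad
\hat\beta:=1-(1-2\varepsilon)\frac{1-\beta}{\Psi_\gamma(p)}+\frac{C\alpha^p}{\delta^{(p-2)_+}}.
$$

For $p=2$ one may instead take

$$
\hat\beta=1-(1-\varepsilon)\frac{1+\sqrt\delta}{2}(1-\beta)+\frac{2\alpha^2}{\varepsilon}.\tag{2}
$$

Consequently,

$$
1-\hat\rho\ \ge\ (1-2\varepsilon)\frac{1-\rho}{\Psi_\gamma(p)}-\frac{C\alpha^p}{\delta^{(p-2)_+}}.\tag{3}
$$

Appendix C contains the proof. Through Theorem 1, this bounds both the error and the distance to stationarity. The correction term in (3) involves neither the dimension nor $d$ nor $v$. The inequality $Tv\le(1-\alpha\lambda)v$ does not depend on $\alpha$, so one vector $v$ serves for all step-sizes.

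Taking $\varepsilon=1/4$ in (2) gives $1-\hat\rho\ge\frac38(1-\rho)-8\alpha^2$. Hence

$$
\alpha^2\le\frac{1-\rho}{64}\quad\Longrightarrow\quad\frac{1-\rho}4\le1-\hat\rho\le1-\rho.
$$

By (1), the hypothesis holds whenever $\alpha\le d_{\min}\delta/64$.

## 5 Exact worst-case loss

Without a restriction on the step-size, the two gaps can lie at opposite ends of the range (1).

**Theorem 3.** For all $\alpha,\gamma\in(0,1)$ and integers $L\ge1$, $m\ge2$, there is an MDP with $L+2$ states and $m$ actions, and a sampling distribution, such that

$$
\frac{1-\rho}{\alpha d_{\min}}\ge1-\gamma\Big(\frac\alpha m\Big)^{1/(L+1)},
\qquad
\frac{1-\hat\rho}{\alpha d_{\min}}\le1-\gamma\Big(\frac{\alpha\gamma}2\Big)^{1/L}.\tag{4}
$$

In particular, for any $\varepsilon>0$, choosing $L$ large and then $m$ large gives $1-\rho\ge(1-\varepsilon)\alpha d_{\min}$ and $1-\hat\rho\le(1+\varepsilon)(1-\rho_{\rm row})$.

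The example, analyzed in Appendix D, is a long cycle closed by a rare transition. Each of $m$ actions makes this transition with probability $\alpha/m$, and the mean dynamics give it that weight. On a sample path, some action has typically made the transition recently and gives it weight of order $\alpha$. The maximum selects that action.

We now state the main result. Let $\Gamma(\alpha,\gamma,\underline d)$ be the supremum of $(1-\rho)/(1-\hat\rho)$ over all finite MDPs with discount $\gamma$ and all sampling distributions with $d_{\min}\ge\underline d$. Define $\Gamma_{\rm as}\le\Gamma$ in the same way using $\hat\rho_{\rm as}$. Put

$$
p_1:=1+\frac{\log\underline d}{\log(\alpha/\delta)},\qquad
p_2:=1+\frac{\log(\underline d\,\delta)}{\log\alpha}.
$$

**Theorem 4.** Consider any sequence of triples $(\alpha,\gamma,\underline d)$ along which

$$
\alpha/\delta\to0,\qquad \underline d\log(1/\alpha)\to0,\qquad\gamma\to\bar\gamma\in(0,1],\qquad\max\{p_1,p_2\}\to p<\infty .
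$$

Then

$$
\lim\Gamma(\alpha,\gamma,\underline d)=\lim\Gamma_{\rm as}(\alpha,\gamma,\underline d)=\Psi_{\bar\gamma}(p).
$$

Appendix E contains the proof. In this regime, the JSR gap is uniformly correct to leading order if and only if $p=1$. Two cases are worth stating.

- For fixed $\gamma$ and $\alpha=\underline d^{\,\nu}$ with $\nu>0$, the worst-case loss tends to $\Psi_\gamma(1+1/\nu)>1$ as $\underline d\to0$.
- For $\alpha=(\underline d\,\delta)^\nu$ with $\nu\ge1$, we have $p_1\le p_2=1+1/\nu$. If $\gamma\to1$ and $\underline d\log(1/\delta)\to0$, the worst-case attained fraction of the JSR gap tends to $\nu/(\nu+1)$.

At long horizons, the loss does not require many actions or many states.

**Proposition 2.** Fix $\nu,\varepsilon>0$ and let $\alpha=\delta^\nu$. For all $\gamma$ close enough to one, there is an MDP with two actions and $O(\log(1/\delta))$ states, and a sampling distribution with $\max_x d(x)/d_{\min}=O(1)$, such that

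$$
1-\hat\rho\le1-\hat\rho_{\rm as}\le\Big(\frac\nu{\nu+1}+\varepsilon\Big)(1-\rho).
$$

The implied constants depend only on $\nu$ and $\varepsilon$. See Appendix F.

## 6 Numerical illustration

The following values are evaluations of the proved formulas. Take $\gamma=0.9$ and $\alpha=0.3$, as in one of the experiments of [1]. With $L=9$ and $m=1000$, the eleven-state MDP of Theorem 3 has these gaps.

| Rate | Gap divided by $\alpha d_{\min}$ |
|---|---|
| JSR $\rho$ | at least $0.60$ |
| Sampled JSR $\hat\rho$ | at most $0.28$ |
| Row-sum rate $\rho_{\rm row}$ | $0.10$ |

With zero rewards and $Q_0=\mathbf 1$, the error $Q_k-Q^*$ equals $Z_k$. Its expected norm therefore decays with less than half of the JSR gap.

For the same discount and $\alpha=\underline d\to0$, Theorem 4 gives the worst-case fraction $(1+\sqrt{0.1})/2\approx0.658$.

## 7 Conclusion

The rate at which Q-learning forgets an arbitrary initialization is a sampled JSR, in which the switching sequence may depend on the noise. For small step-sizes, its gap is smaller than the JSR gap by a worst-case factor of exactly $\Psi_\gamma(p)$, where $p$ compares the sampling probabilities with the step-size on a logarithmic scale. This factor runs from $1$, where the JSR is accurate, to $1/(1-\gamma)$, where only the row-sum rate remains. The corresponding law for Markovian observations is open.

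## References

1. D. Lee. Lyapunov-certified direct switching theory for Q-learning. arXiv:2604.19569, 2026.
2. D. Lee. Sign-separated asymmetric finite-time error analysis of Q-learning. arXiv:2605.16103, 2026.
3. C. Watkins and P. Dayan. Q-learning. *Machine Learning*, 1992.
4. Z. Chen, S. T. Maguluri, S. Shakkottai and K. Shanmugam. A Lyapunov theory for finite-sample guarantees of asynchronous Q-learning and TD-learning variants. arXiv:2102.01567, 2021.
5. G. Li, C. Cai, Y. Chen, Y. Wei and Y. Chi. Is Q-learning minimax optimal? A tight sample complexity analysis. *Operations Research*, 2024.
6. D. Lee, J. Hu and N. He. A discrete-time switching system analysis of Q-learning. *SIAM J. Control Optim.*, 2023.
7. Y. Zhang and Q. Xie. Constant stepsize Q-learning: Distributional convergence, bias and extrapolation. arXiv:2401.13884, 2024.
8. Y. Zhang, D. Huo, Y. Chen and Q. Xie. Prelimit coupling and steady-state convergence of constant-stepsize nonsmooth contractive SA. arXiv:2404.06023, 2024.
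9. Y. Peng. Hitting-time bounds for asynchronous Q-learning. arXiv:2610.13901, 2026.
10. S. Thrun and A. Schwartz. Issues in using function approximation for reinforcement learning. *Connectionist Models Summer School*, 1993.
11. V. Blondel and Y. Nesterov. Polynomial-time computation of the joint spectral radius for some sets of nonnegative matrices. *SIAM J. Matrix Anal. Appl.*, 2009.
12. J. F. C. Kingman. The ergodic theory of subadditive stochastic processes. *J. Roy. Statist. Soc. B*, 1968.
13. S. Meyn and R. Tweedie. *Markov Chains and Stochastic Stability*. Springer, 1993.
14. J. Musielak. *Orlicz Spaces and Modular Spaces*. Springer, 1983.

# Appendix

## A Proof of Theorem 1

Run $Q_k$ and $Q'_k$ on the same samples. Since $|V_Q-V_{Q'}|\le V_{|Q-Q'|}$, induction gives

$$
|Q_k-Q_k'|\le\|Q_0-Q_0'\|\,Z_k.\tag{5}
$$

The ball $\{\|Q\|\le R_{\max}/\delta\}$ contains $Q^*$ and is preserved by every update. Taking $Q_0'=Q^*$ in (5) proves (i), with $B=\sup_k\mathbb E\|Q_k'-Q^*\|\le2R_{\max}/\delta$.

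The chain is Feller on this compact ball, so it has a stationary law $\mu_\infty$ supported there. Taking $Q_0'\sim\mu_\infty$, independent of the samples, proves (iii).

For (ii), take $Q_0=t\mathbf 1$ with $t>0$. Induction gives $\|Q_k-tZ_k\|\le R_{\max}/\delta$. Divide the assumed bound by $t$ and let $t\to\infty$. This yields $\mathbb E\|Z_k\|\le K\beta^k$ for every $k$, so $\hat\rho\le\beta$. ∎

## B Proof of Proposition 1

Put $c=\alpha\log|\mathcal A|$, $q=(c+\sqrt c)/(\alpha\delta)$ and $b=q^{-1}\log|\mathcal A|$. Then $q\ge\log2+\sqrt{\log2}>1$ and $b\le\delta$. The latter inequality gives

$$
\gamma e^b\le\frac{1-\delta}{1-b}\le1-\delta+b.
$$

Let $m_k=\max_x\mathbb E[Z_k(x)^q]$. For each state $s$, we have $\mathbb E[V_{Z_k}(s)^q]\le|\mathcal A|m_k$. Condition on the sample at time $k$, which is independent of $Z_k$, and apply Minkowski's inequality:

$$
\mathbb E[Z_{k+1}(x)^q]\le\big[1-d(x)+d(x)(1-\alpha+\alpha\gamma e^b)^q\big]m_k.
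$$

Here $(1-\alpha+\alpha\gamma e^b)^q\le e^{-\alpha q(\delta-b)}=e^{-\sqrt c}\le1/(1+\sqrt c)$. Therefore

$$
m_k\le\exp\Big(-kd_{\min}\frac{\sqrt c}{1+\sqrt c}\Big).
$$

The claim follows from $\mathbb E\|Z_k\|\le(|\mathcal X|m_k)^{1/q}$. ∎

## C Proof of Theorem 2

In this appendix, $C$ denotes constants that depend only on $p$ and $\varepsilon$. We begin with a scalar estimate.

**Lemma 2.** Let $\xi\ge0$ satisfy $\mathbb E\xi^p\le1$ and $c:=1-\mathbb E\xi>0$. Put $\zeta=\xi-1+\varepsilon c$. For every $A\ge0$,

$$
\mathbb E(A+\zeta)_+^p\le A^p-(1-2\varepsilon)pcA^{p-1}+Cc^{\min\{1,p-1\}}.
$$

For $p=2$, the left side is also at most $A^2-2(1-\varepsilon)cA+2c$.

*Proof.* Note that $c\le1$ and $\mathbb E\zeta=-(1-\varepsilon)c$. Let $F(t)=t^p-1-p(t-1)$ and $\psi(z)=z^2(1+|z|)^{p-2}$. The ratio $F(t)/\psi(t-1)$ is continuous and positive on $[0,\infty)\setminus\{1\}$, and it has positive limits at $1$ and at infinity. Hence

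$$
\mathbb E\psi(\xi-1)\le C\,\mathbb EF(\xi)\le Cc.\tag{6}
$$

Suppose $p\ge2$. Then (6) gives $\mathbb E\zeta^2+\mathbb E|\zeta|^p\le Cc$. Taylor's formula gives

$$
(A+z)_+^p\le A^p+pA^{p-1}z+C(A^{p-2}z^2+|z|^p).
$$

Take expectations. The claim follows because $CA^{p-2}-\varepsilon pA^{p-1}$ is bounded above on $A\ge0$.

Suppose $1<p<2$. Hölder continuity of $t\mapsto t_+^{p-1}$ gives $(A+z)_+^p\le A^p+pA^{p-1}z+|z|^p$. Split according to whether $|\xi-1|\le1$, and apply (6), with Jensen's inequality on the first part. This gives $\mathbb E|\xi-1|^p\le C(c^{p/2}+c)$. Since $p/2\ge p-1$, we obtain $\mathbb E|\zeta|^p\le Cc^{p-1}$, as required.

For the last assertion, expand the square and use

$$
\mathbb E\zeta^2=\operatorname{Var}\xi+(\mathbb E\zeta)^2\le1-(1-c)^2+c^2=2c.\qquad∎
$$

The proof of the theorem has three steps. Fractional powers of drift functions are standard in Markov chain theory [13], and smoothing the maximum norm is standard in stochastic approximation [4]. Our smoothing has the form of an Amemiya norm [14], with a separate width for each coordinate.

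*Step 1: drift of the fractional weight.* For $x\in\mathcal X$ and $s'\sim P(\cdot\mid x)$, put

$$
\xi_x=\gamma\Big(\frac{V_v(s')}{v(x)}\Big)^{1/p},\qquad
c_x=1-\mathbb E\xi_x,\qquad
u_x=\Big(\mathbb E\frac{V_v(s')}{v(x)}\Big)^{1/p}.
$$

The inequality $Tv\le\beta v$ says that

$$
\alpha d(x)(1-\gamma u_x^p)\ge1-\beta>0.
$$

In particular, $\gamma u_x^p\le1$ and $\mathbb E\xi_x^p=\gamma^pu_x^p\le1$. By Jensen's inequality,

$$
c_x\ge1-\gamma u_x\ge1-\gamma^{1-1/p}\ge(1-1/p)\delta.\tag{7}
$$

Moreover, $1-\gamma u_x^p\le\Psi_\gamma(p)(1-\gamma u_x)$. For $u_x<1$ this is the definition of $\Psi$, and for $u_x\ge1$ it follows from $u_x^p\ge u_x$ and $\Psi\ge1$. Thus

$$
\alpha d(x)c_x\ge\frac{1-\beta}{\Psi_\gamma(p)}.\tag{8}
$$

*Step 2: the Lyapunov function.* Let $\ell_x=\varepsilon c_x\le1/2$. For a positive vector $y$, define

$$
J(y,t)=t+t\sum_x\ell_x\Big(\frac{y_x/t-1+\ell_x}{\ell_x}\Big)_+^p,
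\qquad\Phi(y)=\min_{t>0}J(y,t).
$$

The function $J(y,\cdot)$ is continuously differentiable and tends to infinity at both ends of $(0,\infty)$, so the minimum is attained. The function $\Phi$ is positively homogeneous. Choosing $t=2\|y\|$ gives $\Phi(y)\le2\|y\|$.

Rescale $y$ so that $t=1$ is a minimizer, and put $h_x=(y_x-1+\ell_x)_+/\ell_x$. The first-order condition reads

$$
\Phi(y)=1+\sum_x\ell_xh_x^p=\sum_xph_x^{p-1}y_x.
$$

Since $y_x=1-\ell_x+\ell_xh_x$ whenever $h_x>0$, this is equivalent to

$$
1=\sum_xh_x^{p-1}\big(p(1-\ell_x)+(p-1)\ell_xh_x\big).
$$

All summands are nonnegative. A summand with $h_x>1$ would exceed $p-\ell_x\ge1$. Hence every $h_x\le1$, and in this normalization

$$
\|y\|\le1\le\Phi(y)\le\sum_xph_x^{p-1}.\tag{9}
$$

By homogeneity, $\|y\|\le\Phi(y)\le2\|y\|$ for every positive $y$.

*Step 3: one-step contraction.* Put $Y_k(x)=Z_k(x)/v(x)^{1/p}$. Condition on $Y_k=y$ and write $y'=Y_{k+1}$. The dynamics are positively homogeneous, so we may normalize $y$ as in Step 2.

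If coordinate $x$ is sampled, then $\|y\|\le1$ implies $y'_x\le(1-\alpha)y_x+\alpha\xi_x$. With $\zeta_x=\xi_x-1+\ell_x$, it follows that

$$
y_x'-1+\ell_x\le\ell_xh_x+\alpha\zeta_x.
$$

Apply Lemma 2 with $A=\ell_xh_x/\alpha$. Given that $x$ is sampled, the $x$th summand of $J(y',1)$ has expectation at most

$$
\ell_x^{1-p}\alpha^p\,\mathbb E(A+\zeta_x)_+^p
\le\ell_xh_x^p-(1-2\varepsilon)\alpha c_x\,ph_x^{p-1}+C\alpha^pc_x^{-(p-2)_+}.
$$

The other summands do not change. Average over $x\sim d$, and use $\Phi(y')\le J(y',1)$ together with (7)–(9):

$$
\mathbb E\Phi(y')\le\Phi(y)-(1-2\varepsilon)\frac{1-\beta}{\Psi_\gamma(p)}\sum_xph_x^{p-1}+\frac{C\alpha^p}{\delta^{(p-2)_+}}\le\hat\beta\,\Phi(y).
$$

For $p=2$, the last assertion of Lemma 2 replaces $1-2\varepsilon$ by $1-\varepsilon$ and the remainder by $2\alpha^2c_x/\ell_x=2\alpha^2/\varepsilon$. This gives (2).

Since $Y_0\le\mathbf 1$, iteration yields

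$$
\mathbb E\|Z_k\|\le\|v\|^{1/p}\,\mathbb E\Phi(Y_k)\le2\|v\|^{1/p}\hat\beta^{\,k}.
$$

Letting $\beta\downarrow\rho$, as Lemma 1 permits, proves (3). ∎

## D Proof of Theorem 3

The states are $0,\dots,L$ and an absorbing state $\bot$. Every action moves state $j\ge1$ to $j-1$. Every action moves state $0$ to $L$ with probability $\eta=\alpha/m$, and to $\bot$ otherwise. Each pair outside $\bot$ has sampling probability $d_0$, and each pair at $\bot$ has probability $d_0/\delta$. Normalization determines $d_0=d_{\min}\le1/2$.

*The JSR.* Let $\theta=\eta^{1/(L+1)}$, $v(j,\cdot)=\theta^{-j}$ and $v(\bot,\cdot)=\iota>0$. The ratio $(Tv)(x)/v(x)$ equals $1-\alpha d_0$ at $\bot$. Elsewhere it is at most $1-\alpha d_0(1-\gamma\theta-\iota)$. Rescale $v$, apply Lemma 1, and let $\iota\downarrow0$. This proves the first bound in (4).

*The sampled JSR.* Put $z_0=V_{Z_k}(0)$ and $z_j=Z_k(j,1)$ for $j\ge1$. Primes denote values at time $k+1$. For $j\ge1$,

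$$
\mathbb E[z_j'\mid Z_k]\ge(1-\alpha d_0)z_j+\alpha\gamma d_0z_{j-1}.
$$

A transition $0\to L$ is sampled with probability $md_0\eta=\alpha d_0$, and then $z_0'\ge\alpha\gamma z_L$. On any other sample, $z_0$ can decrease only if a fixed maximizing action at state $0$ is updated, and then by at most $\alpha z_0$. Hence

$$
\mathbb E[z_0'\mid Z_k]\ge(1-2\alpha d_0)z_0+\alpha^2\gamma d_0z_L.
$$

These inequalities form a linear system with nonnegative coefficients. Let $u=(\alpha\gamma/2)^{1/L}$. The system maps the vector $(u^{L-j})_{j=0}^L\le\mathbf 1$ to at least $1-\alpha d_0(1-\gamma u)$ times itself. Therefore $\mathbb E\|Z_k\|\ge(1-\alpha d_0(1-\gamma u))^k$, which proves the second bound. ∎

## E Proof of Theorem 4

### E.1 Upper bound

Fix $p'>p$ and apply (3) with exponent $p'$. By (1), the remainder divided by $1-\rho$ is at most

$$
\frac{C\alpha^{p'-1}}{\underline d\,\delta^{\max\{1,p'-1\}}}
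=\begin{cases}C\alpha^{p'-p_2},&p'\le2,\\ C(\alpha/\delta)^{p'-p_1},&p'\ge2.\end{cases}
$$

This tends to zero. Hence $\limsup\Gamma\le\Psi_{\bar\gamma}(p')/(1-2\varepsilon)$ for all small $\varepsilon$. Let $\varepsilon\downarrow0$ and then $p'\downarrow p$.

### E.2 Lower bound

It remains to prove $\liminf\Gamma_{\rm as}\ge\Psi_{\bar\gamma}(p)$. By passing to subsequences, we may assume that $p_1\to p$ (Case 1) or $p_2\to p$ (Case 2).

Fix $g\in(0,\bar\gamma)$ and $u\in(0,1)$. All statements below hold far enough along the sequence. Implied constants may depend on $g,u,p,\bar\gamma$.

*Step 1: the construction.* Put

$$
\omega=\frac\delta{1-g},\qquad\kappa=\frac{g\omega}\gamma,\qquad q=\frac{\kappa\alpha\gamma u}{1-\alpha+\alpha\gamma u}.
$$

Then $\gamma(1-\kappa)=1-\omega=(\gamma-g)/(1-g)$ is bounded away from zero. In particular $\kappa,\omega\in(0,1)$. Also $q\asymp\alpha\omega$.

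Let $\chi=\alpha\gamma/\omega$ in Case 1 and $\chi=\alpha\gamma$ in Case 2, so that $\chi\to0$. Define

$$
L=\Big\lceil\frac{\log\chi}{\log u}\Big\rceil,\qquad
m=\Big\lfloor\frac1{\underline d\,(L+1+(1-g)^{-1})}\Big\rfloor.
$$

We have $L\to\infty$ and $L=O(\log(1/\alpha))$. Hence $m\to\infty$ and $m\asymp1/(\underline dL)$.

The MDP has $m$ actions and states $0,\dots,L,\bot$, where $\bot$ is absorbing. Pairs outside $\bot$ have sampling probability $d_0$, and pairs at $\bot$ have probability $d_0/(1-g)$. The choice of $m$ ensures $d_{\min}=d_0\ge\underline d$.

At a state $j\ge1$, every action stays with probability $1-\kappa$ and moves to $j-1$ with probability $\kappa$. The transitions at state $0$ are as follows, with all remaining probability going to $\bot$.

- **Case 1.** Every action stays with probability $1-\kappa$ and moves to $L$ with probability $\eta=\alpha(1-\omega)/m$. This is valid because $\alpha/\delta\to0$ implies $\eta\le\kappa$.
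- **Case 2.** Action $1$ stays with probability $1-\kappa$. Each other action moves to $L$ with probability $\eta=q/(m-1)$.

*Step 2: the JSR gap.* Define $\theta$ by $\theta^{L+1}=\eta/\kappa$ in Case 1 and $\theta^{L+1}=\gamma\eta/g$ in Case 2. These quantities are of order $L\underline d\alpha/\delta$ and $L\underline d\alpha\delta$, respectively. Thus $\theta^{L+1}\asymp L\chi^{p_i}$ in Case $i$. Since $u^L\asymp\chi$, it follows that $\theta\to u^p$.

Take $v(j,\cdot)=\theta^{-j}$ and $v(\bot,\cdot)=\iota$. As $\iota\downarrow0$, the quantity $(1-(Tv)(x)/v(x))/(\alpha d_0)$ has the following limits.

| Pair $x$ | Limit |
|---|---|
| states $j\ge1$, and state $0$ in Case 1 | $\omega(1-g\theta)$ |
| state $\bot$, and the pair $(0,1)$ in Case 2 | $\omega$ |
| pairs $(0,a)$ with $a\ge2$ in Case 2 | $1-g\theta$ |

The first entry is the smallest. Lemma 1 therefore gives

$$
1-\rho\ge\alpha d_0\omega\,(1-gu^p-o(1)).\tag{10}
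$$

*Step 3: logarithmic drift along the cycle.* For a function $f$ of the table, write

$$
\mathcal Df=d_0^{-1}\,\mathbb E[f(Z_{k+1})-f(Z_k)\mid Z_k=Z].
$$

Put $z_0=V_Z(0)$ and $z_j=Z(j,1)$ for $j\ge1$. With $\bar\alpha=\alpha/(1-\alpha)$, we have $\log(1-\alpha b)\ge-\bar\alpha b$ for $b\in[0,1]$. The function $\log(1-\alpha+\alpha t)$ is convex in $\log t$. Its tangent at $t_0\in(0,1]$ gives

$$
\log(1-\alpha+\alpha t)\ge-\bar\alpha(1-t_0)+\frac{\alpha t_0}{1-\alpha+\alpha t_0}\log\frac t{t_0},\qquad t>0.\tag{11}
$$

For $j\ge1$, a sampled self-loop at $(j,1)$ multiplies $z_j$ by at least $1-\alpha\delta$. For a sampled move to $j-1$, use (11) with $t=\gamma z_{j-1}/z_j$ and $t_0=\gamma u$. Since $(1-\kappa)\delta+\kappa(1-\gamma u)=\omega(1-gu)$, we obtain

$$
\mathcal D\log z_j\ge-\bar\alpha\omega(1-gu)+q\log\frac{z_{j-1}}{uz_j}.\tag{12}
$$

Now let $a$ be an action at state $0$ that has a self-loop. On that loop, use (11) with $t=\gamma z_0/Z(0,a)\ge\gamma$ and $t_0=\gamma$. Any other outcome multiplies $Z(0,a)$ by at least $1-\alpha$. Since $(1-\kappa)\delta+\kappa=\omega$,

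$$
\mathcal D\log Z(0,a)\ge-\bar\alpha\omega+\alpha(1-\omega)\log\frac{z_0}{Z(0,a)}.\tag{13}
$$

*Step 4: closing the cycle.* We construct a function $G$, nonpositive on tables $0<Z\le\mathbf 1$, such that uniformly in $Z$,

$$
\mathcal DG\ge q\log\frac{\chi z_L}{z_0}-O(\alpha\omega).\tag{14}
$$

Call a sampled transition $0\to L$ a *return*.

*Case 1.* Let $f=m^{-1}\sum_a\log Z(0,a)$ and $\sigma=\log z_0-f\ge0$. Averaging (13) gives

$$
\mathcal Df\ge-\bar\alpha\omega+\alpha(1-\omega)\sigma.
$$

On samples other than returns, bound the new value of $z_0$ below by the new value of a fixed, currently maximizing coordinate. These samples contribute at least $-\bar\alpha\omega$ to $\mathcal D\log z_0$.

After a return through action $a$, the new value of $z_0$ is at least

$$
(1-\alpha)Z(0,a)+\alpha\gamma z_L\ge(1-\omega)Z(0,a)+\omega\chi z_L\ge Z(0,a)^{1-\omega}(\chi z_L)^\omega.
$$

Here we used $\alpha\le\omega$ and the weighted arithmetic–geometric mean inequality. Summing over $a$ with $m\eta=\alpha(1-\omega)$ gives

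$$
\mathcal D\log z_0\ge-\bar\alpha\omega+\alpha(1-\omega)\Big(-(1-\omega)\sigma+\omega\log\frac{\chi z_L}{z_0}\Big).
$$

When the two drift bounds are added, the coefficient of $\sigma$ is nonnegative. Hence (14) holds for

$$
G=\frac q{\alpha\omega(1-\omega)}\,(f+\log z_0),
$$

whose prefactor is $O(1)$.

*Case 2.* Let $f_1=\log Z(0,1)$, $f_2=\max_{a\ge2}\log Z(0,a)$ and $b=2/(1-\omega)=O(1)$. Define

$$
G=f_1+\max\{f_1,\ f_2-b\}.
$$

Returns do not change $f_1$. On the other samples, bound the new maximum below by its currently active branch.

- If the first branch is active, these samples contribute at least $-2\bar\alpha\omega$ to $\mathcal DG$, by (13).
- If the second branch is active, then $\log z_0-f_1\ge b$, so (13) gives $\mathcal Df_1\ge-\bar\alpha\omega+2\alpha$. Following a fixed maximizing coordinate shows that these samples contribute at least $-\bar\alpha\ge-2\alpha$ to $\mathcal Df_2$. The total is at least $-\bar\alpha\omega$.

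Returns have total probability $d_0q$. Before a return, the maximum in $G$ is at most $\log z_0$. After it, the maximum is at least $\log(\chi z_L)-b$. Returns therefore contribute at least $q\log(\chi z_L/z_0)-qb$, which proves (14).

*Step 5: conclusion.* Let $\Lambda=G+\sum_{j=1}^L\log z_j$. In the sum of (12) and (14), the logarithms telescope to $q\log(\chi u^{-L})\ge0$. Thus

$$
\mathcal D\Lambda\ge-L\bar\alpha\omega(1-gu)-O(\alpha\omega).
$$

Since $G\le0$, we have $\Lambda(Z_k)\le L\log\|Z_k\|$. Sum the drift bound over time, take expectations, divide by $kL$, and let $k\to\infty$. Because $L\to\infty$ along the sequence,

$$
1-\hat\rho_{\rm as}\le-\log\hat\rho_{\rm as}\le\alpha d_0\omega\,(1-gu+o(1)).\tag{15}
$$

Together, (10) and (15) give

$$
\liminf\Gamma_{\rm as}\ge\frac{1-gu^p}{1-gu}.
$$

Let $g\uparrow\bar\gamma$ and take the supremum over $u$. ∎

## F Proof of Proposition 2

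Put $p=1+1/\nu$. Since $\Psi_1(p)=p$, we can fix $g,u\in(0,1)$ such that

$$
\frac{1-gu}{1-gu^p}<\frac1p+\varepsilon.
$$

Use Case 2 of Appendix E.2 with $m=2$. This MDP has $L+2=O(\log(1/\delta))$ states, and its sampling probabilities differ by the factor $1/(1-g)$.

Now $\theta^{L+1}\asymp q\asymp\alpha\delta=\alpha^p$ and $u^L\asymp\alpha$. Hence $\theta\to u^p$ and (10) holds. In Case 2, the proof of (15) uses neither $m\to\infty$ nor $\alpha/\delta\to0$, so it applies unchanged. Dividing (15) by (10) proves the claim. ∎
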